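# Sharp limits for minimum semivariance portfolios with a median benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

The semivariance of a portfolio depends on a benchmark, and the portfolio's median return is a natural alternative to its mean. We determine what this substitution costs. We consider $T$ iid observations on $N\le T$ assets whose density, divided by a known normal density, is sufficiently close to one in the Hölder norm of order $s$. With the mean as benchmark, an expected excess semivariance of order $N/T$ is attainable for every $s>0$. With the median, the minimax order is $(N/T)^{1/2}$ for $s<1$ and $(N/T)^{2s/(2s+1)}$ for $s\ge1$, so the exponent jumps from $1/2$ to $2/3$ at $s=1$. The same point separates hard from easy computation. For $s\ge1$ a linear-time algorithm attains the optimal rate. For $s<1$ no polynomial-time rule attains any polynomial rate, unless worst-case lattice problems can be approximated in quantum polynomial time. With a small smoothing constant, the smoothed semivariance portfolio of Ferrari, Paterlini, Rigamonti and Weissensteiner is rate optimal for $s<1$. It is not optimal for $s>1$: under normal returns and for small $N/T$, its excess has exact order $(N/T)^{2/3}$.

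**Keywords** Semivariance · Median benchmark · Minimax rate · Computational hardness

**JEL Classification** G11 · C14

## 1 Introduction

Semivariance penalizes only the returns that fall short of a benchmark (Markowitz, 1959). When the benchmark is the mean or an exogenous target, its minimization is a convex problem (see Cesarone et al., 2026). Ferrari et al. (2024) propose a smoothed semivariance (SSV) estimator, state a consistency result for a fixed number of assets, and compute portfolios by a fast reweighting algorithm. They present the method as applicable to any benchmark, report experiments with the median, and call for further analysis.[^1] This raises two questions: how accurately can the median-benchmark portfolio be estimated, and can a fast algorithm reach that accuracy?

Earlier work suggests two obstacles. First, the gradient of a portfolio quantile is a conditional expectation, which Gouriéroux et al. (2000) estimate by kernel methods. Nonparametric rates arise for a similar reason in binary choice models (Kim & Pollard, 1990; Horowitz, 1992, 1993; Mukherjee et al., 2021). Second, optimizing an empirical quantile is NP-hard on worst-case data (Benati & Rizzi, 2007). That result leaves open what happens with large samples from a regular distribution. We know of no minimax rate or average-case hardness result for semivariance about the median.

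In this work, we answer both questions for iid returns in a small Hölder neighborhood of a known normal law. Table 1 summarizes the results. The statistical bounds for the median match up to constants, uniformly in $2\le N\le T$. The lower bounds apply to every selection rule, so they cannot be avoided by another smoothing function, a tuned smoothing constant or shrinkage.

**Table 1** Order of the worst-case expected excess semivariance

| Benchmark | Best rule | Best polynomial-time rule |
|---|---|---|
| Mean, $s>0$ | at most $N/T$ | at most $N/T$ |
| Median, $s\ge1$ | $(N/T)^{2s/(2s+1)}$ | $(N/T)^{2s/(2s+1)}$ |
| Median, $s<1$ | $(N/T)^{1/2}$ | no polynomial rate, under a lattice assumption |

Our arguments for $s\ge1$ adapt kernel and local perturbation techniques from the statistical papers above. The hardness proof starts from the continuous learning with errors problem of Bruna et al. (2021) and borrows their use of rejection sampling. Diakonikolas et al. (2023) and Tiegel (2023) apply that problem to learning halfspaces.

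The additional difficulty here is that the budget constraint pulls the optimum toward the known minimum variance portfolio, which leaves no obvious place to hide it. We show that for $s<1$ an arbitrarily small perturbation overcomes this pull and creates a whole sphere of optimal portfolios. For $s\ge1$ this is impossible.

Section 2 gives the statistical results, Section 3 treats computation, and Section 4 concludes. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Background and setup

Let $X$ be the vector of returns on $N\ge2$ assets, and let portfolio weights satisfy $\mathbf 1^\top w=1$. Fix a known reference law $\mathcal N_N(\eta,\Sigma)$ with $\Sigma$ positive definite, and put $\sigma_{mv}^2=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$.

The vectors $\Sigma^{1/2}w$ form a hyperplane at distance $\sigma_{mv}$ from the origin. Hence there are a rotation $\xi=(Y,Z)\in\mathbb R\times\mathbb R^{N-1}$ of $\Sigma^{-1/2}(X-\eta)$ and an affine bijection $w\leftrightarrow u\in\mathbb R^{N-1}$ such that
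$$w^\top(X-\eta)=\sigma_{mv}W(u),\qquad W(u)=Y+u^\top Z .$$
We work in these coordinates and measure returns in units of $\sigma_{mv}$. Under the reference law, $\xi$ is standard normal and $u=0$ is the minimum variance portfolio. We write $\mathbb B=\{u:\|u\|\le1\}$.

Suppose that $\xi$ has law $P$, and let $m(u)$ be the median of $W(u)$. The semivariance and its excess are
$$R_P(u)=E\,(m(u)-W(u))_+^2,\qquad \mathcal E_P(u)=R_P(u)-\inf_{u'}R_P(u'). \tag{1}$$

For $s>0$ and $k=\lceil s\rceil-1$, the $C^s$ norm of a function $g$ on $\mathbb R$ is the largest of $\|g\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the Hölder constant of $g^{(k)}$ with exponent $s-k$. Let $\varphi_N$ be the standard normal density on $\mathbb R^N$. We denote by $\mathcal P_N(s,a)$ the set of laws with density $(1+\ell)\varphi_N$ such that the restriction of $\ell$ to every line has $C^s$ norm at most $a$. In particular, every event has its normal probability up to a factor $1\pm a$.

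Throughout, $\xi_1,\dots,\xi_T$ are iid with law $P$, $T\ge N$, and $0<a\le a_0$, where $a_0$ is a sufficiently small absolute constant.

### 2.2 The minimax rate

**Proposition 2.1** *For $s>0$, $0<a\le a_0$ and $2\le N\le T$,*
$$\inf_{\hat u}\ \sup_{P\in\mathcal P_N(s,a)}E\,\mathcal E_P(\hat u)\ \asymp\ \begin{cases}(N/T)^{1/2},&s<1,\\ (N/T)^{2s/(2s+1)},&s\ge1.\end{cases}$$
*The infimum is over all estimators, and the implied constants depend only on $s$ and $a$.*

The jump has a simple source. An oscillation of frequency $\omega$ in the density can have amplitude of order $a\omega^{-s}$, and then moves the median by about $a\omega^{-1-s}$. Changing the portfolio by about $1/\omega$ averages the oscillation away, at a variance cost of about $\omega^{-2}$. When $s<1$, the gain exceeds the cost at high frequencies, however small $a$ is.

The faster rates do require a small neighborhood. The laws in our statistical lower bound for $s<1$ have bounded derivatives of every order. If one keeps $|\ell|\le a_0$ but allows a large enough $C^s$ norm, the exponent $1/2$ therefore returns for every $s$.

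### 2.3 The smoothed semivariance estimator

Let $\hat m(u)$ be the sample median of $W_t(u)=Y_t+u^\top Z_t$. With the normal smoothing function used by Ferrari et al. (2024), the SSV is
$$\hat R_\theta(u)=\frac1T\sum_{t=1}^T(W_t(u)-\hat m(u))^2\left[1-\Phi\!\left(\frac{W_t(u)-\hat m(u)}{\theta}\right)\right],$$
and $\theta=0$ denotes the sample semivariance. Let $\hat u_\theta$ minimize $\hat R_\theta$ over $\mathbb B$.

**Proposition 2.2** *Let $0\le\theta\le(N/T)^{3/8}$. The following statements hold with absolute constants.*

*(i) For every $s>0$ and $P\in\mathcal P_N(s,a)$, we have $E\,\mathcal E_P(\hat u_\theta)\le C(N/T)^{1/2}$. With probability at least $1-CN/T$, $\hat u_\theta$ is also an unconstrained minimizer.*

*(ii) If $P$ is the normal reference law and $N/T$ is sufficiently small, then $E\,\mathcal E_P(\hat u_\theta)\asymp(N/T)^{2/3}$.*

Under normality the population mean and median coincide, so the slow rate in (ii) is entirely an estimation effect. The optimizer exploits local fluctuations of the sample median, which the SSV leaves unsmoothed.

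## 3 Optimal portfolio selection

### 3.1 A linear-time algorithm for $s\ge1$

Define $G(u,b)=E(b-W(u))_+^2$ and $H(u,b)=P(W(u)\le b)$. Differentiating $H(u,m(u))=1/2$ gives
$$\nabla R_P(u)=J(u,m(u)),\qquad J=\nabla_uG-\frac{\partial_bG}{\partial_bH}\,\nabla_uH. \tag{2}$$

We estimate $\nabla H$ by a kernel, following Gouriéroux et al. (2000). Let $K$ be bounded and supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $M_j=\lfloor 2^{-j-1}T\rfloor$.

**Algorithm 1.** Start from $u=0$. For each $j\ge1$ with $M_j\ge N$, in decreasing order of $j$, carry out the following steps.

1. *Benchmark update.* Let $\hat b$ be the sample median of $W(u)$ on $M_j$ unused observations, clipped to $[-1,1]$.
2. *Gradient estimation.* Put $h=(N/M_j)^{1/(2s+1)}$. On $M_j$ further observations, let $(\hat A_u,\hat A_b)$ and $(\hat B_u,\hat B_b)$ be the respective averages of
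$$2(\hat b-W_t(u))_+\,(-Z_t,1)\qquad\text{and}\qquad h^{-1}K\big((W_t(u)-\hat b)/h\big)\,(-Z_t,1).$$
3. *Portfolio update.* Replace $u$ by the projection onto $\mathbb B$ of $u-\hat J$, where
$$\hat J=\hat A_u-\frac{\min\{\hat A_b,4\}}{\max\{\hat B_b,1/5\}}\,\hat B_u .$$

**Proposition 3.1** *For $s\ge1$ and $P\in\mathcal P_N(s,a)$, Algorithm 1 uses $O(NT)$ arithmetic operations on the standardized data and has expected excess at most $C_s(N/T)^{2s/(2s+1)}$. If the median in (1) is replaced by the mean, a variant has expected excess at most $CN/T$ for every $s>0$.*

### 3.2 Hardness for $s<1$

We use a standard assumption from lattice cryptography.

**Assumption L** No quantum polynomial-time algorithm approximates the length of the shortest vector of every lattice within a factor polynomial in the dimension.

**Proposition 3.2** *Let $0<s<1$ and $0<a\le a_0$, and fix an integer $k\ge1$ and $\varepsilon>0$. Under Assumption L, there is no randomized polynomial-time rule that, for all large $N$ and all $P\in\mathcal P_N(s,a)$, uses $T=N^k$ observations and returns $\hat u$ with $\mathcal E_P(\hat u)\le N^{-\varepsilon}$ with probability at least $1/2$.*

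By Markov's inequality, this excludes every bound of the form $N^CT^{-c}$, $c>0$, on the expected excess of a polynomial-time rule. Since $\hat u_\theta$ satisfies such a bound, it cannot be computed in polynomial time on this class under Assumption L. In particular, polynomially many reweighting steps cannot be guaranteed to find it.

## 4 Conclusions

Near the normal law, the mean and median benchmarks give almost the same semivariance but very different selection problems. With the median, no finite degree of smoothness restores the rate $N/T$. Below Lipschitz smoothness the SSV portfolio is statistically optimal and, under Assumption L, cannot be computed efficiently. Above it, smoothing the median gives a better rate in linear time. Algorithm 1 uses the value of $s$ and the reference law, and adapting to both remains open.

## Appendix A: Proof of Propositions

We write $\kappa=N/T$, $\varphi=\varphi_1$ and $v(u)=(1,u)/\sqrt{1+\|u\|^2}$. The symbol $E_0$ denotes expectation under the standard normal law. Constants $c,C>0$ are absolute unless stated otherwise.

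### Preliminary lemmas

For a function $f$ on $\mathbb R$ with $\|f\|_\infty\le a_0$ and $\int f\varphi=0$, let $\mu(f)$ be the median of the density $(1+f)\varphi$. Let $\rho(f)$ be its semivariance about $\mu(f)$, so that $\rho(0)=1/2$. Define
$$g_{\omega,m}(x)=\sin(\omega(x-m))+e^{-\omega^2/2}\sin(\omega m),$$
which satisfies $\int g_{\omega,m}\varphi=0$ and $\int g_{\omega,m}^2\varphi\le1$.

**Lemma A.1** *(i) $|\mu(f)-\mu(\tilde f)|+|\rho(f)-\rho(\tilde f)|\le C\|f-\tilde f\|_\infty$.*

*(ii) If $\omega\ge C$, $m=\mu(f)$, $\delta\ne0$ and $\|f+\delta g_{\omega,m}\|_\infty\le a_0$, then*
$$\frac{\rho(f+\delta g_{\omega,m})-\rho(f)}{\delta}\ge \frac c\omega .$$

*Proof* (i) The two distribution functions differ by at most $\|f-\tilde f\|_\infty$. Both medians lie in $[-1,1]$, where the densities are at least $1/5$. This gives the bound for $\mu$. On $[-1,1]$, the function $G_f(b)=\int(b-x)_+^2(1+f)\varphi\,dx$ has derivative between $c$ and $C$, and $|G_f-G_{\tilde f}|\le C\|f-\tilde f\|_\infty$. This gives the bound for $\rho$.

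(ii) Integrating by parts twice gives, uniformly in $|b|\le1$,
$$\int_{-\infty}^m g_{\omega,m}\varphi=-\frac{\varphi(m)}\omega+O(\omega^{-2}),\qquad \int(b-x)_+^2g_{\omega,m}\varphi\,dx=O(\omega^{-2}).$$
The perturbed density is at most one, so the first relation shows that its median $m'$ satisfies $(m'-m)/\delta\ge c/\omega$. The second gives $\rho(f+\delta g_{\omega,m})=G_f(m')+O(|\delta|\omega^{-2})$. The claim follows from $G_f'\ge c$. ∎

The variable $v(u)^\top\xi$ has density $(1+f_u)\varphi$, where $f_u(x)=E_0[\ell(\xi)\mid v(u)^\top\xi=x]$. Therefore
$$R_P(u)=(1+\|u\|^2)\,\rho(f_u)=(1+\|u\|^2)\big(\tfrac12+O(a)\big). \tag{A1}$$
For small $a_0$, the continuous function $R_P$ thus attains its minimum, and
$$\mathcal E_P(u)\ge\tfrac1{10}\ \text{ if }\|u\|\ge\tfrac12,\qquad \mathcal E_P(u)\le1\ \text{ if }u\in\mathbb B. \tag{A2}$$

**Lemma A.2** *If $s\ge1$, the map $u\mapsto\nabla R_P(u)-u$ is $\frac1{10}$-Lipschitz on $\mathbb B$. Consequently $R_P$ has a unique minimizer $u^*$, $\mathcal E_P(u)\le\|u-u^*\|^2$ on $\mathbb B$, and $\mathcal E_P(u)\ge\frac1{10}\min\{1,\|u-u^*\|^2\}$ for all $u$.*

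*Proof* We work on $\mathbb B\times[-1,1]$, where $\partial_bH\ge1/5$ and $0\le\partial_bG\le4$. Put $q(y,z)=(1+\ell(y,z))\varphi(y)$. For a unit vector $\nu=(\nu_u,\nu_b)$ and $L_\nu=\nu_b-\nu_u^\top Z$,
$$\nu^\top\nabla H=E_0[q(b-u^\top Z,Z)L_\nu],\qquad \nu^\top\nabla G=2E_0[(1+\ell)(b-W(u))_+L_\nu]. \tag{A3}$$

Let $G_0,H_0,J_0$ correspond to $\ell=0$. We have $|\ell|\le a$ and $E_0L_\nu^2=1$, and $\ell(y,z)\varphi(y)$ is $Ca$-Lipschitz in $y$. By the Cauchy–Schwarz inequality, $\nabla(G-G_0)$ and $\nabla(H-H_0)$ are bounded by $Ca$ and are $Ca$-Lipschitz. The functions $G_0$ and $H_0$ are fixed smooth functions of $(\|u\|^2,b)$, so their derivatives are bounded independently of $N$. By (2), $J-J_0$ is therefore $Ca$-Lipschitz.

Lemma A.1 gives $|m(u)|\le Ca$. Since $\nabla_uH_0(u,0)=0$, we also have $\|\nabla m\|=\|\nabla_uH\|/\partial_bH\le Ca$. As $J_0(u,0)=u$,
$$\nabla R_P(u)-u=(J-J_0)(u,m(u))+\big[J_0(u,m(u))-J_0(u,0)\big].$$
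Both terms are $Ca$-Lipschitz, and we take $Ca_0\le1/10$. The remaining claims follow by integration and (A2). ∎

Let $\mathcal D$ be a maximal $\frac12$-separated subset of the unit sphere of $\mathbb R^{N-1}$. The caps $\{x:d^\top x\ge7/8\}$, $d\in\mathcal D$, cover the sphere, and each has measure at most $e^{-(N-1)(7/8)^2/2}$. Hence $|\mathcal D|\ge2$ and $\log|\mathcal D|\ge N/6$. We use the following form of Fano's inequality.

**Lemma A.3** *Let $Q$ and $P_d$, $d\in\mathcal D$, belong to $\mathcal P_N(s,a)$, with perturbations satisfying $E_0(\ell_d-\ell_Q)^2\le\kappa/80$. If the sets $\{u:\mathcal E_{P_d}(u)<\tau\}$ are disjoint, every estimator has $\max_dE\,\mathcal E_{P_d}(\hat u)\ge\tau/4$.*

*Proof* Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives $\mathrm{KL}(P_d^T\|Q^T)\le N/40$. Let $\bar p$ be the average over $d$ of the $P_d^T$-probability that $\hat u$ lies in the $d$th set. The corresponding average under $Q^T$ is at most $1/|\mathcal D|$. If $\bar p\ge3/4$, convexity and data processing give
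$$N/40\ge \mathrm{kl}(3/4,1/|\mathcal D|)\ge\tfrac16\log|\mathcal D|\ge N/36,$$
where $\mathrm{kl}$ is the Bernoulli divergence. This is impossible, so $\bar p<3/4$. ∎

### Hiding a portfolio when $s<1$

For $u,u'\in\mathbb B$, the correlation $\gamma=v(u)^\top v(u')$ satisfies
$$1-\gamma^2\ge\frac{\|u-u'\|^2}{(1+\|u\|^2)(1+\|u'\|^2)}\ge\frac{\|u-u'\|^2}4 .$$
Under the normal law, $v(u')^\top\xi$ has conditional variance $1-\gamma^2$ given $v(u)^\top\xi$. The normal characteristic function then gives
$$\big|E_0[g_{\omega,m}(v(u')^\top\xi)\mid v(u)^\top\xi]\big|\le2e^{-\omega^2\|u-u'\|^2/8}. \tag{A4}$$

We first create a sphere of optimal portfolios. Let $Q$ have perturbation
$$\ell_Q(y)=\tfrac a4\,\omega_0^{-s}\sin(\omega_0y),$$
whose $C^s$ norm is at most $a/2$. Then $R_Q(u)$ is a function of $\|u\|$ that does not depend on $N$. Lemma A.1(ii) gives
$$R_Q(0)\ge\tfrac12+ca\,\omega_0^{-1-s}.$$
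At $\|u\|^2=16\omega_0^{-2}\log\omega_0$, on the other hand, (A1), (A4) and Lemma A.1(i) give
$$R_Q(u)\le\tfrac12+C\omega_0^{-2}\log\omega_0.$$
Because $s<1$, we can fix $\omega_0=\omega_0(s,a)$ so large that the second bound is below the first. Thus $R_Q$ attains its minimum $R_*$ on a sphere $\|u\|=r_0$ with $0<r_0<1/2$. Let $m_0$ be the common $Q$-median of $v(u)^\top\xi$ on this sphere. Both $r_0$ and $m_0$ depend only on $s$ and $a$.

Next we favor one point of the sphere. For a unit vector $d$, $\omega\ge1$ and $0<\delta\le a\omega^{-s}/4$, let $P_d$ have perturbation
$$\ell_d(\xi)=\ell_Q(Y)-\delta\,g_{\omega,m_0}\big(v(r_0d)^\top\xi\big). \tag{A5}$$
The second term has $C^s$ norm at most $a/2$ on every line, so $P_d\in\mathcal P_N(s,a)$.

**Lemma A.4** *There is an absolute $c_1>0$ such that, for $\omega\ge C$,*
$$\mathcal E_{P_d}(u)<c_1\delta/\omega\quad\text{implies}\quad\|u-r_0d\|^2\le16\,\omega^{-2}\log\omega .$$

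*Proof* Lemma A.1(ii) gives $R_{P_d}(r_0d)\le R_*-c\delta/\omega$. If $u\in\mathbb B$ violates the conclusion, (A4) and Lemma A.1(i) give
$$R_{P_d}(u)\ge R_Q(u)-C\delta\omega^{-2}\ge R_*-C\delta\omega^{-2}.$$
For large $\omega$, the excess of $u$ is therefore at least $c\delta/(2\omega)$. Points outside $\mathbb B$ are excluded by (A2). ∎

### Proof of Proposition 2.1

The upper bounds follow from Propositions 2.2(i) and 3.1, which are proved below.

*Lower bound for $s<1$.* Fix $\omega=\omega(s,a)$ so large that Lemma A.4 applies and $4\omega^{-1}\sqrt{\log\omega}<r_0/4$. In (A5), take $\delta=\min\{a\omega^{-s}/4,\,1/9\}\sqrt\kappa$. The sets $\{\mathcal E_{P_d}<c_1\delta/\omega\}$, $d\in\mathcal D$, are disjoint, and $E_0(\ell_d-\ell_Q)^2\le\delta^2\le\kappa/80$. Lemma A.3 gives a lower bound of order $\sqrt\kappa$.

*Lower bound for $s\ge1$.* Fix a smooth $\psi:\mathbb R\to[0,1]$, supported on $[-1,1]$, with $\psi(0)=1$. Put $h=\kappa^{1/(2s+1)}$, and now let $P_d$ have perturbation
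$$\ell_d(y,z)=c_2h^s\psi(y/h)\sin(d^\top z).$$
Along any line, the $j$th derivative of $\ell_d$ is at most $C_jc_2h^{s-j}$ in absolute value. For small $c_2=c_2(s,a)$, we therefore have $P_d\in\mathcal P_N(s,a)$ and $E_0\ell_d^2\le c_2^2h^{2s+1}\le\kappa/80$.

Under $P_d$, the variable $Y$ is standard normal. Hence $m(0)=0$, and $\partial_bG/\partial_bH=2$ at $(0,0)$. Since $E_0[Z\sin(d^\top Z)]=e^{-1/2}d$, formulas (2) and (A3) give $\nabla R_{P_d}(0)=\beta d$, where
$$\beta=2c_2e^{-1/2}h^s\Big(\varphi(0)-\int_{-h}^0|y|\psi(y/h)\varphi(y)\,dy\Big)\asymp h^s .$$

By Lemma A.2, the minimizer $u_d^*$ satisfies $\|u_d^*+\beta d\|\le\|u_d^*\|/10$, and so $\|u_d^*+\beta d\|\le\beta/9$. The minimizers for distinct $d\in\mathcal D$ are thus at least $\beta/4$ apart. By Lemma A.2 again, the sets $\{\mathcal E_{P_d}<\beta^2/640\}$ are disjoint. Lemma A.3, with the normal law as $Q$, gives a lower bound of order $h^{2s}$. ∎

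### Proof of Proposition 2.2

For $\|v\|\le1$, let $\Gamma(v,b)=E(b-v^\top\xi)_+^2$ and $F(v,b)=P(v^\top\xi\le b)$. Hats denote empirical versions. We use three standard empirical process bounds.

- Let $\Delta_1$ be the supremum of $|\hat\Gamma-\Gamma|+\|\nabla(\hat\Gamma-\Gamma)\|$ over $\|v\|\le1$ and $|b|\le1$. Then $E\Delta_1^2\le C\kappa$. Indeed, $\hat\Gamma-\Gamma$ vanishes at the origin. The directional derivatives $2(b-v^\top\xi)_+(\nu_b-\nu_v^\top\xi)$ are $C$-Lipschitz in $(v,b,\nu)$ in the subexponential norm, because the density is at most $2\varphi_N$. Bernstein's inequality and chaining in dimension $2N+2$ give the bound (Dirksen, 2015, Theorem 3.5).
- The quantity $\Delta_2=\sup|\hat F-F|$ satisfies $E\Delta_2^2\le C\kappa$, since halfspaces have VC dimension $N+1$ (van der Vaart & Wellner, 1996, Theorem 2.14.1).
- There is a random $\Delta_3$ with $(E\Delta_3^2)^{1/2}\le C\kappa\log(e/\kappa)$ such that $|\hat P(A)-P(A)|\le\sqrt{P(A)\Delta_3}+\Delta_3$ for every intersection $A$ of two halfspaces. This is the relative VC inequality (Boucheron et al., 2005, Theorem 5.1).

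**(i)** For a unit vector $v$, let $\hat m_v$ be the sample median of $v^\top\xi$, and put $\hat\rho(v)=\hat\Gamma(v,\hat m_v)$. Since $z^2(1-\Phi(|z|/\theta))\le\theta^2$,
$$\hat R_\theta(u)=(1+\|u\|^2)\hat\rho(v(u))+O(\theta^2). \tag{A6}$$

Let $\Omega$ be the event that $\Delta=\Delta_1+\Delta_2+\theta^2$ is below a small absolute constant. Its complement has probability at most $C\kappa$. On $\Omega$, every $\hat m_v$ is within $5\Delta_2$ of the population median, so $\hat\rho(v(u))=\rho(f_u)+O(\Delta)$ uniformly in $u$. By (A1) and (A6), the unconstrained minimizers then lie in $\mathbb B$, and $\mathcal E_P(\hat u_\theta)\le C\Delta$. Off $\Omega$, the last inequality follows from (A2). Taking expectations proves (i).

**(ii)** Write $\hat u=\hat u_\theta$ and $x^2=E\|\hat u\|^2$. Under normality $\mathcal E_P(u)=\|u\|^2/2$, so we must show that $x\asymp\kappa^{1/3}$. Define
$$D(u)=\hat F(v(u),0)-\hat F(v(0),0),\qquad \Xi=\kappa+\theta^2+\Delta_1^2+\Delta_2^2+\sqrt{\Delta_2\Delta_3}+\Delta_3 .$$
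Then $E\,\Xi\le C\kappa^{3/4}\log^{1/2}(e/\kappa)=o(\kappa^{2/3})$ as $\kappa\to0$.

*Step 1: expansion.* Almost surely no hyperplane contains more than $N$ observations, so $|\hat F(v,\hat m_v)-\frac12|\le\kappa$. Apply the relative VC inequality to the slab between $0$ and $\hat m_v$. On $\Omega$ this gives
$$\varphi(0)\hat m_v=\tfrac12-\hat F(v,0)+O(\Xi).$$
For unit $v$ we have $\Gamma(v,b)=\frac12+2\varphi(0)b+O(b^2)$, and $\hat\Gamma-\Gamma$ is $\Delta_1$-Lipschitz. Hence
$$\hat\rho(v(u))-\hat\rho(v(0))=-2D(u)+O(\Delta_1\|u\|+\Xi).$$
Insert this in (A6), using $\frac14\le\hat\rho\le1$ and $C\Delta_1\|u\|\le\|u\|^2/8+C'\Delta_1^2$. The optimality of $\hat u$ yields
$$\tfrac18\|\hat u\|^2-2D(\hat u)\le2\|u\|^2-2D(u)+C\Xi\qquad\text{for all }u\in\mathbb B. \tag{A7}$$
Off $\Omega$ we have $\Xi\ge c$, so (A7) holds there as well after increasing $C$.

*Step 2: an upper bound for $D$.* The increment $D(u)-D(u')$ is an average of centered variables that are bounded by one and are nonzero with probability at most $\|u-u'\|$. Let $\sqrt\kappa\le r\le1$. Cover the ball of radius $r$ by nets of mesh $r2^{-j}$ and size at most $(3\cdot2^j)^N$, stopping when the mesh is at most $\kappa$.

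By Bernstein's inequality, the largest increment between levels $j-1$ and $j$ has $L^2$ norm at most $C(\sqrt{\kappa rj2^{-j}}+\kappa j)$. The remainder after the last level is at most $C(\kappa+\Delta_3)$, by the relative VC inequality. Summing gives
$$\Big\|\sup_{\|u\|\le r}|D(u)|\Big\|_{L^2}\le C\sqrt{\kappa r}+C\kappa\log^2(e/\kappa)\le C'\sqrt{\kappa r}.$$
A further sum over dyadic shells shows that $\sup_{u\in\mathbb B}|D(u)|/(r+\|u\|)$ has $L^2$ norm at most $C\sqrt{\kappa/r}$. Take $r=\max\{x,\sqrt\kappa\}$ and apply the Cauchy–Schwarz inequality to obtain
$$E|D(\hat u)|\le C\sqrt{\kappa x}+C\kappa^{3/4}. \tag{A8}$$
With $u=0$ in (A7), this gives $x^2\le C\sqrt{\kappa x}+o(\kappa^{2/3})$. Hence $x\le C\kappa^{1/3}$.

*Step 3: a portfolio that lowers the sample median.* Let $r=c_3\kappa^{1/3}$, $I=\{t:|Y_t|\le r\}$ and $k=|I|$. If $k\ge2$, put
$$S=k^{-1/2}\sum_{t\in I}Z_t,\qquad \tilde u=-rS/\|S\|,$$
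and otherwise put $\tilde u=0$.

Condition on $I$ and $S$, with $k\ge2$. By symmetry, an index $t\notin I$ contributes zero to the mean of $D(\tilde u)$. For $t\in I$, the vector $Z_t$ has law $\mathcal N(S/\sqrt k,(1-1/k)\mathbf I)$ and is independent of $Y_t$. Thus $W_t(\tilde u)/r=V-\|S\|/\sqrt k$, where $V$ is symmetric with density at least $c$ on $[-1,1]$. Such an index contributes at least $cT^{-1}\min\{1,\|S\|/\sqrt k\}$.

For small $\kappa$, with probability at least an absolute constant, both $k\ge Tr/4\ge N$ and $\|S\|^2\ge cN$ hold. Therefore $ED(\tilde u)\ge c\sqrt{\kappa r}$. Taking $u=\tilde u$ in (A7) and using (A8), we get
$$C\sqrt{\kappa x}\ge\big(c\sqrt{c_3}-c_3^2-o(1)\big)\kappa^{2/3}.$$
A small absolute $c_3$ now gives $x\ge c\kappa^{1/3}$. ∎

### Proof of Proposition 3.1

Constants in the median case may depend on $s$. The algorithm uses $\sum_j2M_j\le T$ observations, each at a cost of $O(N)$ operations. If $T<4N$, it returns $0$ and (A2) suffices. Otherwise, consider one step with $M=M_j$ and condition on the current $u$.

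Hoeffding's inequality and $\partial_bH\ge1/5$ give $E(\hat b-m(u))^2\le C/M$. Given $\hat b$, the vector $\hat A$ is unbiased for $\nabla G(u,\hat b)$, with total variance at most $CN/M$. Bounding the density by $2\varphi_N$ and integrating over $y$ first shows that $\hat B$ has total variance at most $CN/(Mh)$.

For the bias of $\hat B$, fix a unit vector $\nu$. By (A3), the function $\chi(b)=\nu^\top\nabla H(u,b)$ has $C^s$ norm at most $C$ on $\mathbb R$. Moreover,
$$E[\nu^\top\hat B\mid\hat b]=\int K(z)\chi(\hat b+hz)\,dz.$$
Taylor's formula bounds the bias by $Ch^s$ in every direction, and hence in Euclidean norm.

The truncations in Step 3 do not increase the errors of $\hat A_b$ and $\hat B_b$, and they keep the ratio in $[0,20]$. Since $J$ is Lipschitz and $\nabla_uH$ is bounded,
$$E\|\hat J-\nabla R_P(u)\|^2\le C\Big(h^{2s}+\frac N{Mh}\Big)\le C(N/M)^{2s/(2s+1)}.$$

Lemma A.2 gives $\|u-\nabla R_P(u)-u^*\|\le\|u-u^*\|/10$, and projection onto $\mathbb B$ does not increase the distance to $u^*$. The root mean squared distance $e_j$ after step $j$ therefore satisfies
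$$e_j\le e_{j+1}/10+C(2^j\kappa)^{s/(2s+1)}.$$
The initial distance is at most one, and the first index $j_0$ satisfies $2^{-j_0}\le C\kappa$. Summing the geometric series gives $e_1\le C\kappa^{s/(2s+1)}$. By Lemma A.2, the expected excess is at most $e_1^2$.

For the mean benchmark, $m(u)$ is replaced by the affine function $EY+u^\top EZ$, where $\|E\xi\|\le a$. The gradient becomes $\nabla_uG+\partial_bG\,EZ$. The proof of Lemma A.2 now involves only $G$, for which $|\ell|\le a$ suffices, so the lemma holds for every $s>0$.

In Step 1, compute the sample mean $(\bar Y,\bar Z)$ and let $\hat b$ be the clipped value of $\bar Y+u^\top\bar Z$. In Step 3, use $\hat J=\hat A_u+\min\{\hat A_b,4\}\bar Z$. Its mean squared error is at most $CN/M$, and the same recursion gives $e_1^2\le C\kappa$. ∎

### Proof of Proposition 3.2

We use the following result of Bruna et al. (2021, Theorem 1.1 and Corollary 3.2). Consider iid pairs $(Z,\zeta)$, where $Z$ is standard normal in $\mathbb R^p$ and $\zeta$ is an angle.

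- In the *null case*, $\zeta$ is uniform and independent of $Z$.
- In the *planted case*, $\zeta=6\sqrt p\,d^\top Z+U\pmod{2\pi}$. Here $U$ is independent standard normal noise, and $d$ is a uniformly random unit vector common to all pairs.

Under Assumption L, no polynomial-time algorithm distinguishes the two cases. In the notation of that paper, these parameters are $\beta=(2\pi)^{-1/2}$ and $\gamma=6\sqrt{p/(2\pi)}\ge2\sqrt p$.

Suppose that a rule as in the proposition exists. Put $N=p+1+\lceil p^{2/\varepsilon}\rceil$. Extend $Z$ to $\mathbb R^{N-1}$ by independent normal coordinates, and extend $d$ by zeros. Set[^2]
$$\alpha=6\sqrt p/r_0,\qquad\omega=\alpha\sqrt{1+r_0^2},\qquad\delta=a\omega^{-s}/4 .$$
Since $\omega\asymp\sqrt p$, we have $N^{-\varepsilon}\le p^{-2}<c_1\delta/\omega$ for large $p$.

For each pair, draw an independent standard normal $Y$ and accept $(Y,Z)$ with probability
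$$\tfrac12\Big[1+\ell_Q(Y)-\delta\sqrt e\,\sin(\alpha Y+\zeta-\omega m_0)-\delta e^{-\omega^2/2}\sin(\omega m_0)\Big]\in\big[\tfrac14,\tfrac34\big].$$
In the planted case, averaging over $U$ turns this probability into $(1+\ell_d(Y,Z))/2$, with $\ell_d$ as in (A5). The accepted observations therefore have exactly the law $P_d$. Give $N^k$ of them to the rule. By Lemma A.4, with probability at least $1/2$ its output satisfies $\|\hat u-r_0d\|^2\le16\omega^{-2}\log\omega$.

For such an output and a fresh planted pair,
$$E\cos(\zeta-\alpha\hat u^\top Z)=e^{-1/2}e^{-\alpha^2\|\hat u-r_0d\|^2/2}\ge e^{-1/2}\omega^{-8}.$$
In the null case this expectation is zero for every $\hat u$.

Average the cosine over $p^9$ fresh pairs and repeat the whole procedure $p$ times. Declare the data planted if some average exceeds $\omega^{-8}/4$. By Hoeffding's inequality, both error probabilities are exponentially small in $p$. The test runs in polynomial time, which contradicts the result of Bruna et al. ∎

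[^1]: We take the median benchmark to be the median of the portfolio return, in parallel with their mean benchmark $\bar Y(w)$. A weighted average of the assets' medians is linear in the weights and is not covered by our lower bounds.

[^2]: As is customary for this problem, we suppress the rounding of real numbers. The proof of Lemma A.4 tolerates an error of $\delta\omega^{-2}$ in the optimality of $r_0$ and of $\omega^{-3}$ in $m_0$. Suitable values can therefore be found in polynomial time by one-dimensional quadrature and grid search.
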